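# Monotonizing linear programs that have up to two nonzeroes per column after row operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programs with at most two nonzeroes per column are known to reduce to generalized network flow by doubling the rows and columns. We extend this reduction to every rational linear program whose equality constraints can be brought to that form by row operations. A deterministic polynomial time algorithm, of high degree, finds the row operations or determines that none exist. It also decides whether row operations alone produce a generalized network, in which case no doubling is needed.

*Keywords:* Generalized flow; Monotone constraints; Hidden networks; Frame matrices

## 1. Introduction

Our subject is the linear program

$$\text{(LP)}\qquad \text{Min } \mathbf{cx}\quad\text{s.t.}\quad \mathbf{Ax}=\mathbf b,\quad \boldsymbol\ell\le\mathbf x\le\mathbf u,$$

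where $\mathbf A$ is a rational $n\times m$ matrix of rank $n$ and the bounds may be infinite. A matrix is *LP2* if each column has at most two nonzeroes. It is *column-monotone* if, in addition, two nonzeroes in one column always have opposite signs. After scaling the variables, a column-monotone program is a generalized flow problem, with a node for each row and an arc for each column.

Hochbaum [10] transformed every LP2 program into an equivalent column-monotone program with $2n$ rows and $2m$ columns. Her transformation depends on how the rows are written, whereas the feasible set does not. For nonsingular $\mathbf R$, the equations $\mathbf{RAx}=\mathbf{Rb}$ describe the same set, and one description may be LP2 while the other is dense.

The choice of rows also determines whether doubling is needed. Take the node-edge incidence matrix of $K_4$. No change of row signs makes it column-monotone, so the transformation in [10] yields 8 nodes and 12 arcs. Yet its row space has the basis

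$$x_{12}+x_{13}+x_{14},\qquad x_{34}-x_{12},\qquad x_{24}-x_{13},\qquad x_{23}-x_{14},$$

which is a network with 4 nodes and 6 arcs.

We remove the dependence on the given rows.

**Theorem 1.1.** *There is a deterministic polynomial time algorithm that, for any rational $n\times m$ matrix $\mathbf A$ of rank $n$, decides whether there is a nonsingular real matrix $\mathbf R$ such that*

1. *$\mathbf{RA}$ is LP2;*
2. *$\mathbf{RA}$ is column-monotone.*

*For each affirmative answer it returns a rational $\mathbf R$. Consequently, for all $\mathbf b,\mathbf c,\boldsymbol\ell,\mathbf u$, program (LP) reduces to a generalized flow problem with $2n$ nodes and $2m$ arcs in case 1, and with $n$ nodes and $m$ arcs in case 2.*

The reduction in [10] is case 1 with $\mathbf R$ the identity. Theorem 1.1 makes no assumption on connectivity or on the gains of the hidden network. We have not tried to minimize the degree of the polynomial, and the algorithm is not meant to be practical.

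The algorithm finds the nodes of the hidden network one at a time. Section 2 introduces a class of constraints that is closed under eliminating a node. Section 3 shows how to eliminate all nodes outside a given subnetwork. Section 4 treats the remaining case, in which no subnetwork can be identified, by 2-satisfiability, and bounds the size of the numbers. Section 5 gives the reduction and its analogue for inequalities.

### 1.1. Related results

Bixby and Cunningham [1] gave a polynomial algorithm that converts a linear program to an ordinary network problem by row operations and scaling, when this is possible. For generalized networks, polynomial algorithms were obtained under restrictions. Coullard et al. [6] and Shull et al. [16] treat bicircular networks, which have no cycles of unit gain. Musitelli [13] recognizes binet matrices, which come from bidirected networks. We know of no published polynomial algorithm for either question of Theorem 1.1 on arbitrary rational matrices.

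Several nearby problems are hard. Deciding convertibility to a generalized network with no unit-gain cycle is NP-hard [3]. So is finding a largest generalized network submatrix [2]. The matroids of LP2 matrices are frame matroids, and Chen and Whittle [4] proved that frame matroids cannot be recognized with polynomially many rank queries. Our algorithm uses the entries of the matrix and not only its matroid.

Explicit LP2 programs are solved in strongly polynomial time by Dadush et al. [7], and to high accuracy in nearly linear time on moderately dense instances by Jiang et al. [12]. A strongly polynomial algorithm for general linear programming has been announced by OpenAI (see the account in [5]). We do not improve these running times. We enlarge the class of programs to which the reduction applies, and avoid its doubling whenever row operations can.

Some ideas below are borrowed. Identifying nodes through connected hyperplanes goes back to Tutte's work on graphic matroids [17], and is used for more general matroids in [9]. The description of circuits by paths and cycles is that of Zaslavsky [18]. Our elimination step is a form of the star-mesh transformation.

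## 2. Eliminating a node

### 2.1. Stars and systems

We treat the two questions together, as the *unsigned* and the *monotone* version. Both ask for a basis, the columns of $\mathbf R^{-1}$, in which the columns of $\mathbf A$ are sparse.

Let $B=\{v_1,v_2,\dots\}$ be a basis of a real vector space $V$, with coordinate functionals $w_1,w_2,\dots$. Its members are called *nodes*. A vector *touches* the nodes in its support. It is *axial* if it touches at most one node. A *coordinate subspace* is the span of a set of nodes.

**Definition 1.** A finite set $D\subset V$ is a *star* with *center* $z\in V$ if $d-z$ is a multiple of a node for every $d\in D$. In the monotone version the nonzero multipliers must all have the same sign.

**Definition 2.** A *system* is a subspace $V\subseteq\mathbb R^n$ with a list of *clusters*. A cluster is a set of at least two rational points of $V$. It is either *free*, with every center allowed, or *anchored*, with one to three of its own points as allowed centers. The differences between points of the same cluster must span $V$. A *solution* is a basis of $V$ in which every cluster is a star with an allowed center.

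The input system has a free pair $\{0,a\}$ for each nonzero column $a$ of $\mathbf A$. Its solutions are exactly the bases we seek.

Let $\Delta$ be the set of differences, with one representative for each direction. In a solution each difference is an *edge*, touching two nodes, or a *half-edge*, touching one. In the monotone version the two coordinates of an edge have opposite signs.

**Lemma 2.1.** *Let $D$ be a free, affinely independent cluster whose differences touch at most two nodes each, with opposite signs in the monotone version. Then $D$ is a star unless it contains*

*(a) three points whose differences all have the same support of size two, or*

*(b) four points whose six differences have supports $\{i,j\},\{i,k\},\{j,k\}$, twice each.*

*No star contains configuration (a).*

**Proof.** Translate so that $0\in D$. If all points are axial, take center $0$.

Suppose that the nonaxial points all have support $\{i,j\}$. Then $D$ lies in that coordinate plane, so $|D|\le3$. A pair is a star, and so is a triangle in that plane with an axial side. The remaining case is (a).

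Otherwise $D$ contains points $\alpha v_i+\beta v_j$ and $\alpha v_i+\gamma v_k$. A further point that differs from each of these, and from $0$, in at most two coordinates either differs from $\alpha v_i$ in at most one coordinate or equals $\beta v_j+\gamma v_k$. So $\alpha v_i$ is a center, or (b) occurs.

If the star uses two or more axes, the signs of the differences force its multipliers to have one sign. If it uses one axis, take an endpoint as center.

Finally, two points of a star whose difference has support $\{i,j\}$ lie one on each of these two axes. This cannot hold for all pairs among three points. □

Clusters may be translated and scaled. We keep them *normalized*, with one point at $0$ and a nonzero entry of another point equal to $1$.

A collinear cluster that is anchored or has at least three points forces its direction $q$ to be axial. We replace it by the *anchored pair* $\{0,q\}$ with center $0$. The one exception is in the monotone version, when every allowed center lies strictly between two points. The system then has no solution and is *rejected*.

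A *circuit* is a minimal linearly dependent set. A set of vectors is *connected* if its span has no decomposition $V_1\oplus V_2$ into nonzero subspaces with every vector in $V_1$ or $V_2$. Connected components can be computed in polynomial time. Any two members of a connected set lie on a common circuit [14], which can be found by deleting other members as long as the two stay in one component. In a solution, a connected set of differences forms a connected graph. A circuit touches each of its nodes at least twice.

A system is connected if $\Delta$ is. The components of the input can be solved separately, because from a solution for $\mathbf A$ we get one for a component by keeping a maximal set of coordinate functionals independent on its span. We therefore assume that the input is connected.

We shall also use *contraction*. Modulo a difference $\delta$, either one node becomes zero or one node becomes a multiple of another. The multiple is positive in the monotone version. The remaining nodes therefore form a basis of $V/\langle\delta\rangle$ in which the image of each star is a star.

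**Lemma 2.2.** *In a solution, any coordinate functional $w_i$ can be replaced by a functional $w'$, keeping the others, so that the result is a solution, $\ker w'$ is spanned by differences, and $w'(\delta)=0$ for every difference with $w_i(\delta)=0$. For a rational solution this takes polynomial time.*

**Proof.** Consider the cone of functionals whose value on each difference $\delta$ is zero or has the sign of $w_i(\delta)$. It is pointed, and the kernels of its extreme rays are spanned by differences. Write $w_i$ as a sum of extreme rays. This is the conformal decomposition of [15], computed by Gaussian elimination. Some term $w'$ has $w'(v_i)>0$, so the new functionals are independent.

Let $D$ be a star with center $z$. The points with $w_i(d)=w_i(z)$ have a common value of $w'$. Give the new center this value and the other coordinates of $z$. Then $D$ is still a star, no multiplier changes to the opposite sign, and the center is unchanged if $z\in D$. If there are no such points, then $D$ is free and lies on one axis, and an endpoint serves as center. □

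### 2.2. The elimination step

Let $H=\ker w$ be a rational hyperplane of $V$. We construct a system on $H$ expressing the requirement that $H$ be a coordinate subspace.

A cluster *crosses* $H$ if $w$ is not constant on it. For a difference $\delta\notin H$, call $\hat\delta=\delta/w(\delta)$ a *scaled difference*. Let $D$ be a crossing cluster, $z$ an allowed center, and $w(v)=1$. The *level* of $z$ is $\{d\in D:w(d)=w(z)\}$. The pair $(v,z)$ is *admissible* if all points of $D$ outside that level lie on the line $z+\mathbb Rv$. In the monotone version they must lie on one side of $z$.

Let $Z(D)$ be the set of vectors $v$ occurring in admissible pairs. If it is nonempty, some point $p\in D$ shares its value of $w$ with no other point. Reject if there is no such $p$. Otherwise fix one and put

$$X(D)=\{\widehat{p-d}:d\in D\setminus\{p\}\}.$$

The set $Z(D)$ is easy to compute.

- If $D$ is anchored, each allowed center gives at most one $v$, which is a scaled difference.
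- If $D$ is free and $w$ takes two values on it, every $v$ with $w(v)=1$ belongs to $Z(D)$.
- If $D$ is free and $w$ takes at least three values, choose three points with distinct values. Two of them lie on the line, which leaves three candidate lines and three scaled differences. For each line it suffices to test centers at the levels of points of $D$.

Let $Z$ be the intersection of the sets $Z(D)$ over crossing clusters, and reject if it is empty. Let $X$ be the union of the sets $X(D)$. If some crossing cluster falls under the first or third case, add $Z$ to $X$ and make $Z$ its set of allowed centers. Otherwise $X$ is free.

The new system consists of $X$ and the noncrossing clusters, all translated into $H$. We omit $X$ if it is a single point. We call this step *eliminating to $H$*.

**Lemma 2.3.** *A basis of $H$ solves the new system if and only if it extends to a solution of the old one. After a rejection no basis extends. An extension can be computed in polynomial time. Differences lying in $H$ remain differences, connectivity is preserved, and the number of points grows by at most three.*

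**Proof.** Consider a basis $B'\cup\{\varepsilon v\}$, where $B'$ is a basis of $H$, $w(v)=1$ and $\varepsilon=\pm1$. A noncrossing cluster is a star in this basis exactly when it is a star in $B'$.

If a crossing cluster $D$ is a star with center $z$, then $(v,z)$ is admissible. Given an admissible pair $(v,z)$, each scaled difference $x$ of $D$ either equals $v$ or comes from a point $z+\alpha v$ with $\alpha\ne0$ and a point $d$ in the level of $z$. In the latter case

$$\varepsilon(v-x)=\frac{d-z}{\varepsilon\alpha}.\tag{1}$$

Here $\varepsilon\alpha$ is the multiplier of the point $z+\alpha v$. Every point $d$ in the level of $z$ occurs in (1) for some $x\in X(D)$: either $p$ is outside the level, or $p$ is its only point.

Thus $D$ is a star with an allowed center exactly when $v\in Z(D)$ and $\varepsilon(v-x)$ is axial in $B'$ for every $x\in X(D)$, with nonnegative multiplier in the monotone version. When this holds, it holds for all scaled differences of $D$. So suitable $v$ and $\varepsilon$ exist exactly when $X$ is a star with an allowed center, and $v$ is that center.

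To find the center, test the allowed centers if $X$ is anchored. If $X$ is free and two of its points differ in two coordinates, they leave two candidates. Otherwise $X$ lies on an axis and an endpoint will do.

The differences of the crossing clusters span $\operatorname{span}X$, and those of $X$ span $H\cap\operatorname{span}X$. Hence the new differences span $H$. If $d-d'\in H$ is a difference of a crossing cluster, it is parallel to $\widehat{p-d}-\widehat{p-d'}$.

A decomposition $H_1\oplus H_2$ of the new system puts all differences of a cluster on one side, since the three sides of a triangle cannot be separated. If those of $X$ lie in $H_1$, then $(H_1+\operatorname{span}X)\oplus H_2$ decomposes the old system. The same argument shows that in a connected system $|X|\ge2$ unless $H=0$. The count of points follows from $|Z|\le 3$. □

Let $S$ be spanned by differences. To *enumerate $t$ steps above $S$* is to try all sequences of $t$ eliminations in which each hyperplane contains $S$ and is spanned by current differences. If $S$ has bounded codimension, there are polynomially many sequences. Applying Lemmas 2.2 and 2.3 alternately gives the following.

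**Corollary 2.1.** *Suppose that a solution $B$ has $t$ nodes touched by no vector of $S$. Then one of the systems obtained by enumerating $t$ steps above $S$ has a solution in which the vectors of $S$ have the same coordinates as in $B$, with those $t$ nodes removed.*

With $S=0$, this solves systems of dimension at most two.

## 3. Restriction to a coordinate subspace

From now on all systems are connected. Until Section 4.3, running times count arithmetic operations and comparisons.

### 3.1. Ears

Let $S$ be a nonzero proper subspace spanned by differences, and let $k$ be its codimension. An *ear* of $S$ is a linearly independent set $C\subseteq\Delta\setminus S$ that is a circuit modulo $S$. Its *residue* is the nonzero vector of $S\cap\operatorname{span}C$, which is unique up to scaling. The ear is *spanning* if $S+\operatorname{span}C=V$.

**Lemma 3.1.** *An ear of $S$ exists and can be found in polynomial time. For any ear $C$, put $S'=S+\operatorname{span}C$.*

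*(a) If $S$ is a coordinate subspace of a solution, so is $S'$.*

*(b) If $\Delta\cap S$ is connected, so is $\Delta\cap S'$.*

**Proof.** Choose $I\subseteq\Delta$ forming a basis modulo $S$. By connectivity some difference $\delta$ lies in neither $S$ nor $\operatorname{span}I$. The circuit modulo $S$ in $I\cup\{\delta\}$ is an ear.

For (a), let $K$ be the set of nodes outside $S$ touched by $C$. The graph of $C$ on $K$ is connected, so $C$ has rank $|K|$ or $|K|-1$ modulo $S$. In the first case $S'=S+\operatorname{span}K$. In the second case $|C|=|K|$. Each node of $K$ is touched at least twice, so every member of $C$ has its entire support in $K$. Then $C$ is dependent in $V$, a contradiction.

For (b), suppose that $S'=S_1\oplus S_2$ is a decomposition with $S\subseteq S_1$. The residue is a combination of all members of $C$ with nonzero coefficients. Projecting it to $S_2$ shows that no member of $C$ lies in $S_2$. Hence $S_2=0$. □

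To *grow* $S$, find an ear $C$, add it if it is not spanning, and repeat. If $C$ is spanning, search for a nonspanning ear to add instead. When $k\le13$, search all sets of at most $k$ differences. When $k\ge14$, search the sets $C\cup\{\delta\}$, each of which contains at most $k+2$ circuits modulo $S$. Stop when the search fails.

**Lemma 3.2.** *Suppose that growth stops with $k\ge14$ and the system has a solution $B$. Then there are $c_1,c_2\in C$, occurring only in free pairs, such that the hyperplane $H$ spanned by $S$ and $C\setminus\{c_1,c_2\}$ contains every other difference. For any such $H$, the system obtained by eliminating to $H$ has a solution containing $B\cap S$.*

**Proof.** Contract differences spanning $S$. In the resulting basis of $V/S$, the $k+1$ members of $C$ form a connected graph on $k$ nodes, with all degrees at least two. If it has $h$ half-edges, the sum of $\deg-2$ over the nodes is $2-h$.

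Call a member of $C$ *inner* if it is an edge whose two ends have degree two. At most $3(2-h)+h\le6$ members are not inner. Each has at most one end of degree two, so together they meet at most six inner members. Hence at least three members are inner and meet only inner members. Call these *remote*.

Scale $C$ so that $\sum c\equiv0\pmod S$. For a difference $\delta\notin S\cup C$, write $\delta\equiv\sum\lambda_c c$. The coefficients are determined up to a common additive constant. At a node of degree two not touched by $\delta$, the two incident members have equal coefficients. There are at least $k-4$ such nodes, so some value is repeated. Shift it to zero and let $Y=\{c:\lambda_c\ne0\}$.

The set $Y\cup\{\delta\}$ is a nonspanning circuit modulo $S$. It cannot be an ear, so $\delta=\sum\lambda_c c$ holds in $V$. A second repeated value $t$ would likewise give $\delta=\sum(\lambda_c-t)c$, contrary to the independence of $C$. Thus the nonzero coefficients are distinct. It follows that $\delta$ touches both ends of every inner member of $Y$. Also $|Y|\ge2$, since distinct differences are not parallel.

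Suppose that a remote $c$ belongs to $Y$. Then $c$ and $\delta$ have the same ends. The graph of $Y\cup\{\delta\}$ is connected, so another $c'\in Y$ meets $c$. It is inner and hence has the same ends too. Then $c$ and $c'$ form a whole component of the graph of $C$, which is impossible.

So remote members have coefficient zero for every $\delta$, and any two of them define a hyperplane missing only those two differences. Let $c_1,c_2,c_3$ be remote. They are edges after contraction, so they are not axial in $B$ and occur in no anchored pair. A hyperplane that misses one side of a triangle misses another. A triangle with side $c_1$ would therefore have sides $c_2$ and $c_3$, contrary to independence. The same holds for $c_2$. Hence $c_1$ and $c_2$ occur only in free pairs.

For any such $H$, elimination replaces these pairs by one free pair with difference $\hat c_2-\hat c_1$. This is the image of $\hat c_2$ under projection onto $H$ along $c_1$. The projection is a contraction, so it maps $B$ to a solution. We may choose the node that is dropped outside $S$, because $c_1\notin S$. □

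We call this elimination a *series step*. If no pair $c_1,c_2$ qualifies, the system is rejected.

### 3.2. The restriction procedure

**Lemma 3.3.** *Let $U\ne0$ be spanned by differences. In polynomial time we can either conclude that $U$ is a coordinate subspace of no solution, or construct a connected system on $U$ whose solutions are exactly the bases of $U$ that extend to solutions. The new system retains all differences lying in $U$.*

**Proof.** While $V\ne U$, grow $S$ from $U$. By Lemma 3.1, $S$ is a coordinate subspace whenever $U$ is. If $k\ge14$, take a series step. This preserves the set of extendable bases of $U$, by Lemmas 2.3 and 3.2. If $k=1$, eliminate to $S$.

It remains to construct the required system on $S$ when $2\le k\le13$ and every ear is spanning. A cluster with one difference in $S$ then has all its differences in $S$. Otherwise two sides of a triangle would form a nonspanning ear. Put

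$$P=S\cap\operatorname{span}(\Delta\setminus S).$$

This subspace is nonzero because it contains a residue.

*Case 1: $P$ is a line, spanned by $q$.* Enumerate $k$ steps above $S$. By Corollary 2.1, a basis of $S$ extends exactly when it solves one of the resulting systems. Each of these consists of the old clusters with differences in $S$, together with at least one pair in direction $q$. Keep a system in which all the new pairs are free, if there is one. Otherwise keep any of them, and reject if there are none. The system kept admits the solutions of all the others.

*Case 2: $\dim P\ge2$.* We first determine $\Delta\setminus S$, assuming a solution in which $S$ is a coordinate subspace. Let $K$ be the set of nodes outside $S$. The graph on $K$ is connected, since there is a spanning ear. At least two nodes $i,j$ in $S$ are adjacent to $K$.

Any path between distinct nodes of $S$ with nonempty interior in $K$ is an ear, so it visits all of $K$. Fix such a path $i,x_1,\dots,x_k,j$, and consider any other member of $\Delta\setminus S$.

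- Suppose it joins $x_t$ to a node $l$ in $S$. If $l\ne i$ then $t=k$, and if $l\ne j$ then $t=1$. So it has the same ends as the first or last edge of the path, and forms a nonspanning ear with that edge. This is impossible.
- Suppose it is a half-edge at $x_t$. It forms an ear with each of the two parts of the path. Then $t=k$ and $t=1$, which is impossible.
- Suppose it joins $x_t$ to $x_u$ with $t<u$. Then $u=t+1$, since otherwise the path could be shortened. It forms an ear with the path from $i$ to $x_{t+1}$, so $t+1=k$. By symmetry $t=1$.

Since $\dim P\ge2$, some other member exists. Therefore $k=2$, and $\Delta\setminus S$ consists of an edge $a$ from $i$ to $x_1$, an edge $b$ from $x_2$ to $j$, and $r\ge2$ edges $f_1,\dots,f_r$ between $x_1$ and $x_2$. The algorithm checks the consequences of this description that are used below, and rejects if one fails.

If $r\ge3$, then $a$ and $b$ are the only members of $\Delta\setminus S$ that lie in no circuit of that set. Either one, together with $S$, spans a coordinate hyperplane. Eliminate to that hyperplane and then to $S$.

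If $r=2$, the four differences are independent in $V$ and pairwise independent modulo $S$. They occur only in free pairs, since none is axial and no three form a triangle. Every three form an ear, and the four residues have distinct directions in the plane $P$. Delete the pairs. For every three residues, add a free triangle with sides parallel to them. Call this an *exchange*.

We verify that the exchange has the required solutions. In an old solution, the residues of $\{a,f_1,f_2\}$ and $\{b,f_1,f_2\}$ are multiples of $v_i$ and $v_j$. So $P$ is a coordinate plane and each triangle has an axial side. The other two residues come from paths, so in the monotone version they have coordinates of opposite signs. By Lemma 2.1 all four triangles are stars.

Conversely, take a solution of the new system. If $P$ touched three nodes, each of the four directions would vanish at one of these three. But each coordinate vanishes on only one direction of $P$. Hence $P$ is a coordinate plane. By Lemma 2.1 each triangle has an axial side, so two of the residues are axial.

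Rename the four differences so that these are the residues of $\{a,f_1,f_2\}$ and $\{b,f_1,f_2\}$. After scaling $a$ and $b$, the corresponding nodes are

$$v_i=a+y_1,\qquad v_j=b+y_2,\qquad y_1,y_2\in\operatorname{span}\{f_1,f_2\}.$$

Add $y_1$ and $y_2$ to the basis. Then $a=v_i-y_1$, $b=v_j-y_2$, and each $f_t=\alpha y_1+\beta y_2$ touches two nodes. The residue of $\{a,b,f_t\}$ is $\alpha v_i+\beta v_j$, so $\alpha\beta<0$ in the monotone version. This is a solution of the old system.

The exchange preserves connectivity. A decomposition of the new system has $P$ on one side, and adding the four deleted differences to that side would decompose the old system.

Every round lowers the dimension and takes polynomial time. □

## 4. Monotonization algorithm

### 4.1. A hyperplane that is not a coordinate subspace

Call a solution *simple* if its graph has no half-edge and no two edges with the same ends. In a simple solution every cluster is free, and its points lie on distinct axes, away from the center. In particular every cluster is affinely independent.

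A solution that is not simple has a coordinate subspace spanned by one or two differences. The *small test* restricts to each subspace spanned by one or two differences, using Lemma 3.3, and solves the result by enumeration. If it finds no solution, then all solutions are simple.

**Lemma 4.1.** *Let $S$ be a hyperplane spanned by differences, with $\Delta\cap S$ connected. There is a polynomial time procedure that finds a solution whenever there is a solution in which $S$ is not a coordinate subspace.*

**Proof.** The procedure tries polynomially many guesses and checks every basis it obtains. We follow the guesses that agree with a solution $B$ in which $S$ is not a coordinate subspace. Run the small test first. If it fails, $B$ is simple and $\dim V\ge3$.

*Reduction to a Hamiltonian cycle.* The graph of $\Delta\cap S$ is connected and touches every node. A nonzero functional vanishing on $S$ is therefore nonzero on every node, and in the monotone version it has the same sign on all of them. Rescale the nodes so that its values are equal. Differences in $S$ are now multiples of vectors $v_u-v_{u'}$, and circuits among them are cycles. By connectivity every node meets at least two of these edges.

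Fix $e\in\Delta\setminus S$, with unknown ends $i,j$. Guess distinct $g,g'\in\Delta\cap S$ touching $i$ and $j$ respectively. Find a circuit $C\subseteq\Delta\cap S$ through $g$ and $g'$. Then $\operatorname{span}(C\cup\{e\})$ is the coordinate subspace on the nodes of the cycle $C$. Restrict to it by Lemma 3.3. The corresponding part of $B$ is still a solution.

Call a current difference in $\operatorname{span}C$, other than the members of $C$, a *chord*. If a chord and part of $C$ form a shorter circuit through $g$ and $g'$, replace $C$ by that circuit and restrict again. At the end $C$ is a Hamiltonian cycle on $N$ nodes, and each chord splits it into one arc containing $g$ and one containing $g'$.

Run the small test again. If it fails, all solutions of this system are simple. Each $\ker w_t$ is then spanned by differences. Otherwise Lemma 2.2 would turn some edge into a half-edge.

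*Two choices for each edge of the cycle.* Scale the members of $C$ to have sum zero. For the analysis, number the nodes along $C$ so that $i=1$ and $g$ joins nodes $N$ and $1$. After a common rescaling of the nodes, the members of $C$ are

$$c_0=g=v_N-v_1,\qquad c_t=v_t-v_{t+1}\quad(1\le t<N).$$

Write $g'=c_s$ and $e=\alpha v_1+\beta v_j$, where $j\in\{s,s+1\}$.

There are polynomially many candidates for $\alpha$ and $\beta$. Indeed, for $t\in\{1,j\}$ some difference $f\notin\operatorname{span}C$ has $w_t(f)=0$, because $\ker w_t$ is spanned by differences and is not $\operatorname{span}C$. Scale $f$ so that $e-f=\sum\lambda_uc_u$. Then $w_t(e)=\lambda_t-\lambda_{t-1}$, with indices modulo $N$. We may thus guess $\alpha$ and $\beta$.

Put $\psi_t=w_1+\dots+w_t$ and $\sigma=\psi_N$. The functional $\sigma$ is now known: it vanishes on $C$, and $\sigma(e)=\alpha+\beta\ne0$. For $1\le t<N$, the functional $\psi_t$ is $1$ on $c_t$ and $0$ on the rest of $C\setminus\{g\}$. Its value on $e$ is $\alpha$ if $t<j$, and $\alpha+\beta$ otherwise. So each member of $C\setminus\{g\}$ has two known candidates for its functional, which we call *early* and *late* respectively.

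Say that a candidate $\psi$ *cuts* $\delta$ if $\psi(\delta)\notin\{0,\sigma(\delta)\}$. Define its *stage* at each $\delta\in\Delta\setminus C$ as follows.

- If $\psi$ cuts $\delta$, the stage is 1.
- Otherwise, if $\sigma(\delta)\ne0$, the stage is 0 when $\psi(\delta)=0$ and 2 when $\psi(\delta)=\sigma(\delta)$.
- Otherwise $\delta$ is a chord, and the stage is 0 for an early candidate and 2 for a late one.

Choose one candidate for each member of $C\setminus\{g\}$, so that all chosen $\psi,\psi'$ satisfy these conditions:

1. Their vectors of stages are comparable componentwise.
2. If both cut $\delta$, then $\psi(\delta)=\psi'(\delta)$.
3. $\psi$ does not cut all three differences among three points of a cluster.
4. If each cuts exactly four of the six differences among four points of a cluster, they cut the same four.
5. In the monotone version, $\psi(\delta)$ is never strictly between $0$ and $\sigma(\delta)$.

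Each condition involves at most two choices. This is a 2-satisfiability problem, solvable in polynomial time [8].

*The true functionals satisfy the conditions.* Let $\delta=\xi v_u+\eta v_{u'}$ with $u<u'$. Then $\psi_t(\delta)$ equals $0$ for $t<u$, equals $\xi$ for $u\le t<u'$, and equals $\sigma(\delta)$ for $t\ge u'$. This gives conditions 2 and 5.

For a chord we have $u\le s<u'$, so $\psi_t$ is early for $t<u$ and late for $t\ge u'$. Hence every stage is nondecreasing in $t$, which gives condition 1.

The points of a cluster lie on distinct axes, and $\psi_t$ cuts a difference exactly when one of its two axes is among the first $t$. This gives conditions 3 and 4.

*Every valid choice gives a solution.* Sort the chosen functionals by their stage vectors as $\psi'_1,\dots,\psi'_{N-1}$. Put $\psi'_0=0$, $\psi'_N=\sigma$ and $w'_t=\psi'_t-\psi'_{t-1}$. These are independent, as their values on $C\setminus\{g\}$ and $e$ show. Take them as coordinate functionals.

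For every difference $\delta$, the sequence $\psi'_t(\delta)$ consists of zeroes, then possibly a run of one other value, and then the value $\sigma(\delta)$. This follows from conditions 1 and 2 when $\delta\notin C$, and from the definition of the candidates when $\delta\in C$. So $\delta$ touches at most two nodes, with opposite signs in the monotone version by condition 5. Moreover $\psi'_t$ cuts $\delta$ exactly when $\delta$ has support $\{u,u'\}$ with $u\le t<u'$.

The clusters are free and affinely independent, since a simple solution exists. Configuration (a) of Lemma 2.1 would violate condition 3. In configuration (b), with support indices $u<u'<u''$, the functionals $\psi'_u$ and $\psi'_{u'}$ would violate condition 4. So every cluster is a star. Extend this solution back through the restrictions. □

### 4.2. The algorithm

Repeat the following steps, starting with the input system.

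1. If $\dim V\le2$, solve the system by enumeration and stop.
2. Grow $S$ from the line spanned by any difference, and let $k$ be its final codimension.
3. If $k\ge14$, take a series step and return to step 1.
4. Enumerate $k-1$ steps above $S$, and apply Lemma 4.1 to each resulting system. Stop if a solution is found.
5. Restrict to $S$ by Lemma 3.3 and return to step 1.

A solution, once found, is extended back to the input. If the current system is rejected, the answer is negative.

**Lemma 4.2.** *The algorithm finds a solution if one exists, and uses polynomially many arithmetic operations.*

**Proof.** Step 3 preserves solvability by Lemmas 2.3 and 3.2.

By Lemma 3.1(b), $\Delta\cap S$ is connected. In any solution it therefore forms a connected graph on a node set $T$, and $\dim S$ is $|T|$ or $|T|-1$. Suppose that $S$ is not a coordinate subspace of some solution. Then $\dim S=|T|-1$, and $k-1$ nodes are untouched by $S$. By Corollary 2.1, one of the systems in step 4 has a solution in which $S$ is a hyperplane and not a coordinate subspace. Its differences in $S$ include the old ones and so are connected. Lemma 4.1 then finds a solution.

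Hence step 5 is reached only if $S$ is a coordinate subspace of every solution, and it too preserves solvability.

Each round lowers the dimension. Every system has $O(m)$ points, since an elimination or exchange adds a bounded number. Enumerations have depth at most 13. The procedures are nested to bounded depth: the main loop calls Lemma 4.1, both call Lemma 3.3, and Lemma 3.3 calls neither. □

### 4.3. The size of the numbers

Every system that the algorithm handles is derived from the input by exchanges and by eliminations to hyperplanes spanned by differences.

**Lemma 4.3.** *There is a fixed polynomial $\Phi$ such that every derived system that has a solution has, when normalized, encoding length at most $\Phi(L)$, where $L$ is the encoding length of $\mathbf A$.*

**Proof.** Extend the solution step by step to a solution $B$ of the input. Each intermediate system is solved by a subset of $B$.

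For each node $i$, consider the space of functionals that vanish on all columns of $\mathbf A$ on which $w_i$ vanishes. It has a rational basis of size polynomial in $L$. Expand $\det(w_1,\dots,w_n)\ne0$ multilinearly in these bases. Some term is nonzero, so we can choose one basis member $w_i^*$ from each space with $w_1^*,\dots,w_n^*$ independent. Let $B^*$ be the dual basis. It has polynomial size.

Call the ratio of two nonzero $B^*$-coordinates of a vector a *gain* of that vector. We prove by induction along the derivation that:

(i) the current space is spanned by the members of $B^*$ indexed by the current nodes;

(ii) the $B^*$-support of each difference is contained in its $B$-support;

(iii) each gain of a difference of a cluster $D$ is, up to sign, a product of at most $\omega(D)$ gains of input columns.

Here $\omega=1$ for an input pair. The weight of a new cluster is the total weight of the clusters it replaces, where the four triangles of one exchange are counted once. These triangles span the same plane, so they are always replaced together. Thus $\omega(D)\le m$.

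At each step the new space is spanned by differences whose $B$-supports avoid the removed nodes. So (i) follows from (ii) for the preceding system by comparing dimensions.

Consider an elimination that removes node $h$. In either basis, the members of $X$ have equal $h$-coordinates. Each touches at most one other node of $B$. For distinct $x,x'\in X$, the $B$-support of $x-x'$ therefore consists of all nodes other than $h$ touched by $x$ or $x'$. This gives (ii).

If $x-x'$ has a gain, these other nodes are distinct, and the gain is up to sign a gain of $x$ times a gain of $x'$. The two points cannot come from triangles of one exchange, since those lie in a coordinate plane. If they come from different clusters, (iii) follows.

Suppose that they come from the same cluster $D$, with center $z$ in $B$. By (1) they involve distinct points $d,d'$ in the level of $z$, so $p$ is outside that level. If $p$ is the only point outside it, both $x$ and $x'$ use $p$. Otherwise two points outside the level determine $v$, and $Z(D)=\{v\}$. As $x,x'\ne v$, they belong to $X(D)$ and again use $p$. In both cases $x-x'$ is parallel to $d-d'$, and (iii) follows.

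In an exchange, two residues touch only $i$ or only $j$, in both bases. Each of the other two has $B$-support $\{i,j\}$ and comes from a path $a,f_t,b$. Its $B^*$-support lies in $\{i,j\}$, and its gain is up to sign a product of three gains along the path. This completes the induction.

All differences therefore have directions of polynomial size. These directions determine the normalized clusters. This is clear for pairs. In a noncollinear cluster they first determine a triangle, up to translation and scaling. Every other point is then the intersection of two lines of known direction through vertices of that triangle. The allowed centers are points of the cluster. □

The algorithm rejects any derived system longer than $\Phi(L)$. By Lemma 4.3 this loses no solution. After each backward extension of a solution, it applies Lemma 2.2 to all coordinate functionals and rescales them by positive factors. Their kernels are then spanned by differences, so the solution has polynomial size.

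All remaining computations are rational linear algebra on data of polynomial size. Together with Lemma 4.2, this proves that both questions of Theorem 1.1 are decided in polynomial time, with rational $\mathbf R$. Section 5.1 gives the remaining assertion.

## 5. Two applications

### 5.1. Reduction to generalized flow

Put $\mathbf M=\mathbf{RA}$. If $\mathbf M$ is column-monotone, then $\mathbf{Mx}=\mathbf{Rb}$ is already the required network, with $n$ nodes and $m$ arcs.

Otherwise we apply the doubling of [10], which can be written as follows. From each column of $\mathbf M$ with two nonzeroes of the same sign, move one nonzero into a matrix $\mathbf M_2$. Let $\mathbf M_1=\mathbf M-\mathbf M_2$. The program

$$\text{Min } \tfrac12\mathbf c(\mathbf x'+\mathbf x'')\quad\text{s.t.}\quad
\begin{pmatrix}\mathbf M_1&\mathbf M_2\\-\mathbf M_2&-\mathbf M_1\end{pmatrix}
\begin{pmatrix}\mathbf x'\\\mathbf x''\end{pmatrix}
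=\begin{pmatrix}\mathbf{Rb}\\-\mathbf{Rb}\end{pmatrix},\quad
\boldsymbol\ell\le\mathbf x',\mathbf x''\le\mathbf u$$

is column-monotone, with $2n$ rows and $2m$ columns. A feasible $\mathbf x$ for (LP) gives the feasible point $(\mathbf x,\mathbf x)$. Conversely, subtracting the second block of equations from the first shows that $(\mathbf x'+\mathbf x'')/2$ is feasible for (LP). Both maps preserve the objective value. This completes the proof of Theorem 1.1. □

As in [10], integer solutions of the doubled program map to half integral solutions of (LP). The matrix $\mathbf R$ depends only on $\mathbf A$, so it is computed once for all costs, bounds and right-hand sides. If the algorithm is applied to each connected component, only those components that have no column-monotone form are doubled.

### 5.2. Two variables per inequality

Consider inequalities $\mathbf{Gy}\le\mathbf h$. The substitution $\mathbf y=\mathbf R^{T}\mathbf y'$ turns their matrix into $(\mathbf{RG}^{T})^{T}$. Applying Theorem 1.1 to $\mathbf G^T$ gives the following.

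**Corollary 5.1.** *For a rational matrix $\mathbf G$ of full column rank, one can decide in polynomial time whether an invertible linear change of variables gives at most two variables per inequality. One can also decide whether, in addition, the two coefficients of every inequality can be given opposite signs. In either case a suitable rational change of variables is found if one exists.*

The feasibility algorithm of Hochbaum and Naor [11] then applies to the transformed inequalities. In the monotone case the feasible set is closed under componentwise maximum and minimum in the new variables. The substitution need not preserve integrality, so this corollary concerns continuous variables.
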